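\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vc}{vec}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\var}{Var}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{\Large\textbf{A short derivation of the moment estimators of mean form under elliptical laws}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{cd15} gave exact formulae for the first two moments of $B=X^c(X^c)^T$, where $X^c$ is a centred
landmark matrix with elliptical errors, and for the resulting estimators of mean form and landmark
covariance. Here these results are derived from the variance of one diagonal quadratic form, for dependent
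and independent axes at once. Their formulae for dependent axes are false as printed, and the corrected ones
are proved under the same hypotheses. Their consistency theorem also needs a rule for the signs of certain
square roots. We give a rule that works for every elliptical law with finite fourth moments when there are at
least four landmarks, and show by examples that this number cannot be lowered.
\end{abstract}

\section{Introduction}

In the statistical theory of shape, each specimen is recorded in its own unknown position and orientation.
Inference must therefore rest on invariants, whose exact densities are usually series of zonal polynomials;
see \citet{gm93} and \citet{dm98}. The method of moments avoids these densities. Under Gaussian
perturbations, \citet{l93} estimated the mean form consistently from the mean and variance of each squared
distance between landmarks.

\citet{cd15}, henceforth CD, extended the method to elliptical perturbations, using the Gram matrix $B$ of the
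centred landmarks. Their main result is the closed form of the moment estimators (Theorem 3.6 for dependent
axes, with Theorem 3.7 for independent axes), built on the exact moments of $B$ (Theorems 3.3 and 3.4). The
proof differentiates a matrix characteristic function four times, extracts blocks from the resulting
$(KD)^2\times(KD)^2$ matrix, and adds them up by means of Khatri--Rao products. The two kinds of axes are then
handled separately. A journal version appeared as \citet{dc17}. Our numbering and our corrections refer to the
2015 preprint; we have not checked them against the journal text.

Special cases of the moments are known by other routes. For Gaussian errors, see \citet{mn79} and
\citet{n85}. The central elliptical case is treated by \citet{gv93}, and by \citet{abp24}, who combine a
stochastic representation with the moments of the normalised Wishart law. A central law carries no mean form,
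so these last results do not cover the present problem.

Our proof studies the scalar $\tr(AB)$, and chooses the square root of the scale matrix \emph{after} the
symmetric matrix $A$ has been fixed, so that the quadratic part of $\tr(AB)$ is a weighted sum of squares. A
single mixed fourth moment is then needed, and the binomial theorem supplies it. No matrix derivative,
fourth-moment matrix, radial decomposition or Wishart moment is used. Diagonalising a quadratic form is a
classical device, see \citet{mp92}; the point here is that it replaces the whole calculation above.

The calculation also shows that two statements of CD must be repaired. First, Theorems 3.3 and 3.6 have wrong
coefficients for $D\geq2$, even for Gaussian errors, and we prove them with the right ones. Theorems 3.4 and
3.7 are recovered with their printed coefficients. Second, the consistency asserted in Theorem 3.9 fails if
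the square roots are taken positive, as displayed. Remark 3.2 of CD warns about these signs but gives no rule
for them.

The paper is arranged as follows. Section \ref{s2} fixes the model. Sections \ref{s31} and \ref{s32} prove
the main result, and Section \ref{s33} adds the sign rule and consistency. Section \ref{s4} treats the form
difference, and Section \ref{s5} collects the counterexamples. The heuristic iteration for an unknown
covariance between axes, in Section 4 of CD, is not considered.

\section{Preliminary results}\label{s2}

\subsection{Elliptical matrices}

Let $\phi$ be a known characteristic generator, and let $u$ be a real random variable with characteristic
function $\phi(t^2)$. Throughout,
$$
 c_0=E(u^2)>0,\qquad 3\kappa_0=E(u^4)<\infty .
$$
The Gaussian law has $c_0=\kappa_0=1$.

\begin{definition}\label{def}
Let $\Sigma\geq0$ be $K\times K$ and let $\Theta>0$ be $D\times D$. A random $K\times D$ matrix $Y$ has
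parameters $(\mu,\Sigma,\Theta)$ if, for every $U=(U_1|\cdots|U_D)$,
$$
 E\exp\{i\tr U^T(Y-\mu)\}=
 \begin{cases}
  \phi(\tr U^T\Sigma U\Theta) & \text{(dependent case)},\\
  \prod_{d}\phi(\theta_d\,U_d^T\Sigma U_d) & \text{(independent case)}.
 \end{cases}
$$
In the independent case it is required that $\Theta=\diag(\theta_1,\dots,\theta_D)$.
\end{definition}

The first case is the matrix multivariate elliptical law, possibly singular. In the second, the columns are
independent elliptical vectors.

Suppose that $\Theta$ is diagonal, and let $L$ be any matrix of full column rank with $LL^T=\Sigma$. If
$\Sigma a=0$ then $a^T(Y-\mu)=0$ almost surely. Hence
\begin{equation}\label{rep}
 Y=\mu+LZ\Theta^{1/2},\qquad Z=(L^TL)^{-1}L^T(Y-\mu)\Theta^{-1/2}.
\end{equation}
The characteristic function of $Z$ is $\phi(\sum_d\|U_d\|^2)$ or $\prod_d\phi(\|U_d\|^2)$, respectively. Thus
each entry of $Z$ is distributed as $u$, and changing the sign of any one entry preserves the law of $Z$.

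Call two entries $z,z'$, possibly the same one, \emph{linked} if we are in the dependent case or if they lie
in the same column. Entries which are not linked are independent. For distinct linked entries, $z+z'$ is
distributed as $\sqrt2\,u$. Taking fourth moments gives $12\kappa_0=6\kappa_0+6E(z^2z'^2)$, that is, the
familiar value $E(z^2z'^2)=\kappa_0$ \citep[cf.][]{fkn90}. Put $\delta=1$ if $z$ and $z'$ are the same entry,
and $\delta=0$ otherwise. We have shown that $E(z)=0$ and
\begin{equation}\label{zz}
\begin{gathered}
 \cov(z,z')=c_0\delta,\qquad \cov(z,z'^2)=0,\\
 \cov(z^2,z'^2)=
 \begin{cases}
  2\kappa_0\delta+\kappa_0-c_0^2 & \text{if $z,z'$ are linked},\\
  0 & \text{otherwise}.
 \end{cases}
\end{gathered}
\end{equation}

\subsection{Perturbation model and nuisance parameters}

A sample of figures with $K$ landmarks in dimension $D<K$ is modelled by
$$
 X_l=(\mu+\mathcal E_l)\Gamma_l+\mathbf 1t_l^T,\qquad l=1,\dots,n.
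$$
Here the $\mathcal E_l$ are independent copies of a matrix with parameters $(0,\Sigma_K,\Theta)$, where
$\Sigma_K>0$. The orthogonal matrices $\Gamma_l$ and the translations $t_l$ are unknown. With
$H=I_K-\mathbf 1\mathbf 1^T/K$ and $X_l^c=HX_l$,
$$
 B_l=X_l^c(X_l^c)^T=Y_lY_l^T,\qquad Y_l=H(\mu+\mathcal E_l).
$$
So the $B_l$ are independent and identically distributed. The matrix $Y_l$ has parameters
$(\mu^*,\Sigma_K^*,\Theta)$, where $\mu^*=H\mu$ and $\Sigma_K^*=H\Sigma_KH$. The kernel of $\Sigma_K^*$ is
spanned by $\mathbf 1$.

\section{Estimation of $\mu^*$ and $\Sigma_K^*$}

\subsection{Moments of $B$ under dependence and independence}\label{s31}

Let $\mathbf K_K$ be the commutation matrix, defined by $\mathbf K_K\vc A=\vc(A^T)$.

\begin{theorem}\label{mom}
Let $Y$ have parameters $(\mu,\Sigma,\Theta)$. Put $B=YY^T$, $M=\mu\mu^T$, $N=\mu\Theta\mu^T$ and
$$
 \tau=\begin{cases}
  (\kappa_0-c_0^2)(\tr\Theta)^2 & \text{in the dependent case},\\
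  (\kappa_0-c_0^2)\tr(\Theta^2) & \text{in the independent case}.
 \end{cases}
$$
Then $E(B)=M+c_0\tr(\Theta)\Sigma$, and for every symmetric $A$,
\begin{equation}\label{var}
 \var(\tr AB)=4c_0\tr(A\Sigma AN)+2\kappa_0\tr(\Theta^2)\tr(A\Sigma A\Sigma)+\tau(\tr A\Sigma)^2 .
\end{equation}
Equivalently,
\begin{equation}\label{cov}
\begin{split}
 \cov(\vc B)={}&(I+\mathbf K_K)\left[\kappa_0\tr(\Theta^2)\,\Sigma\otimes\Sigma
   +c_0(N\otimes\Sigma+\Sigma\otimes N)\right]\\
 &+\tau\,\vc\Sigma\,(\vc\Sigma)^T .
\end{split}
\end{equation}
\end{theorem}

\begin{proof}
We may assume that $\Theta$ is diagonal. Indeed, in the dependent case, multiplying $Y$ on the right by an
orthogonal matrix $O$ turns $(\mu,\Theta)$ into $(\mu O,O^T\Theta O)$, and changes neither $B,M,N$ nor the
traces of $\Theta$ and $\Theta^2$.

Fix $A$. The factor $L$ in (\ref{rep}) may also be multiplied on the right by an orthogonal matrix, so we
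choose it with $L^TAL=\diag(\lambda_i)$. Writing $(g_{id})=L^TA\mu\Theta^{1/2}$, we get
$$
 \tr AB=\tr AM+2\sum_{i,d}g_{id}z_{id}+\sum_{i,d}\lambda_i\theta_dz_{id}^2 .
$$
By (\ref{zz}), this variable has mean $\tr AM+c_0\tr(\Theta)\sum_i\lambda_i$ and variance
$$
 4c_0\sum_{i,d}g_{id}^2+2\kappa_0\sum_{i,d}\lambda_i^2\theta_d^2
 +(\kappa_0-c_0^2)\sum_{z_{id},\,z_{js}\text{ linked}}\lambda_i\lambda_j\theta_d\theta_s .
$$
The last term is $\tau(\sum_i\lambda_i)^2$. Since $LL^T=\Sigma$,
$$
 \sum\lambda_i=\tr A\Sigma,\qquad \sum\lambda_i^2=\tr(A\Sigma A\Sigma),\qquad
 \sum g_{id}^2=\tr(A\Sigma AN).
$$
This proves (\ref{var}) and, as $A$ is arbitrary, the formula for $E(B)$.

Both sides of (\ref{cov}) are symmetric matrices which annihilate $\vc A$ for skew-symmetric $A$, because the
bracket commutes with $\mathbf K_K$. For symmetric $A$, their quadratic forms at $\vc A$ are the two sides of
(\ref{var}). Hence they are equal.
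\end{proof}

\begin{remark}
In the independent case $N=\sum_d\theta_d\mu_d\mu_d^T$, where $\mu_d$ are the columns of $\mu$, and
(\ref{cov}) is Theorem 3.4 of CD. In the dependent case it replaces their Theorem 3.3. For $\Theta=I_D$ it
then gives $\tau=D^2(\kappa_0-c_0^2)$. CD quote this coefficient from \citet[Theorem 3.2.13]{gv93} as an
error, but it is the correct one.
\end{remark}

\subsection{Method-of-moments estimators}\label{s32}

From now on $\Theta=I_D$, as in Theorems 3.6 and 3.7 of CD. Write $\Sigma=\Sigma_K^*=(\sigma_{ij})$,
$M=\mu^*\mu^{*T}=(m_{ij})$ and $\beta=E(B)=M+Dc_0\Sigma$. Define
$$
 \alpha=D(\kappa_0-2c_0^2),\qquad P=2\alpha+\tau,\qquad R=\alpha+\tau .
$$
Explicitly,
$$
\begin{array}{l|cc}
 & P & R\\ \hline
 \text{dependent} & D[(D+2)\kappa_0-(D+4)c_0^2] & D[(D+1)\kappa_0-(D+2)c_0^2]\\
 \text{independent} & D(3\kappa_0-5c_0^2) & D(2\kappa_0-3c_0^2)
\end{array}
$$
Substituting $N=M=\beta-Dc_0\Sigma$ in (\ref{var}) shows that $\var(\tr AB)$ equals
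\begin{equation}\label{V}
 V_{\beta,\Sigma}(A):=4c_0\tr(A\Sigma A\beta)+2\alpha\tr(A\Sigma A\Sigma)+\tau(\tr A\Sigma)^2 .
\end{equation}
Let $\bar B=(\bar b_{ij})$ be the mean of $B_1,\dots,B_n$, and let $s_{ij}$ be the sample variance of their
$(i,j)$ entries. The moment equations are $E(b_{ij})=\bar b_{ij}$ and $\var(b_{ij})=s_{ij}$. As in CD, they
are solved over symmetric matrices $M$ and $\Sigma$. The main result follows.

\begin{theorem}\label{main}
In both cases, the solutions of the moment equations are $\widetilde M=\bar B-Dc_0\widetilde\Sigma$, with
\begin{align*}
 \tilde\sigma_{ii}&=\frac{\pm\sqrt{Q_{ii}^2+4Ps_{ii}}-Q_{ii}}{2P},\\
 \tilde\sigma_{ij}&=\frac{\pm\sqrt{c_0^2\bar b_{ij}^2-R(T_{ij}-s_{ij})}-c_0\bar b_{ij}}{R}\qquad(i<j),
\end{align*}
whenever the radicands are non-negative. Here
$$
 Q_{ii}=4c_0\bar b_{ii},\qquad
 T_{ij}=\alpha\tilde\sigma_{ii}\tilde\sigma_{jj}+c_0(\bar b_{jj}\tilde\sigma_{ii}+\bar b_{ii}\tilde\sigma_{jj}).
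$$
For $P=0$ the first formula is replaced by $\tilde\sigma_{ii}=s_{ii}/Q_{ii}$, and for $R=0$ the second is
replaced by $\tilde\sigma_{ij}=(s_{ij}-T_{ij})/(2c_0\bar b_{ij})$, provided the denominators are not zero.
\end{theorem}

\begin{proof}
The equations for the means say that $\beta=\bar B$. Take $A=(e_ie_j^T+e_je_i^T)/2$ in (\ref{V}), so that
$\tr AB=b_{ij}$. The equations for the variances become
$$
 s_{ij}=c_0(\sigma_{ii}\bar b_{jj}+\sigma_{jj}\bar b_{ii}+2\sigma_{ij}\bar b_{ij})
 +\alpha(\sigma_{ii}\sigma_{jj}+\sigma_{ij}^2)+\tau\sigma_{ij}^2 .
$$
For $i=j$ this reads $P\sigma_{ii}^2+Q_{ii}\sigma_{ii}=s_{ii}$. Once the diagonal is found, for $i<j$ it reads
$R\sigma_{ij}^2+2c_0\bar b_{ij}\sigma_{ij}+T_{ij}=s_{ij}$. The stated values are the roots of these equations.
\end{proof}

\subsection{Choice of signs and consistency}\label{s33}

The signs are easiest to choose if the diagonal formula is applied to the squared distances between
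landmarks, as \citet{l93} did for Gaussian errors. Remark \ref{entry} returns to the entrywise formulae.

For $i<j$ put $a=e_i-e_j$. Let $\bar d_{ij}$ and $v_{ij}$ be the sample mean and variance of the squared
distances $a^TB_la$. With $y_+=\max(y,0)$, define
\begin{equation}\label{x}
 x_{ij}=x_{ji}=\frac{\pm\sqrt{(4c_0^2\bar d_{ij}^{\,2}+Pv_{ij})_+}-2c_0\bar d_{ij}}{P},\qquad x_{ii}=0,
\end{equation}
or $x_{ij}=v_{ij}/(4c_0\bar d_{ij})$ if $P=0$. Set
$$
 \widehat\Sigma=-\tfrac12H(x_{ij})H,\qquad \widehat M=\bar B-Dc_0\widehat\Sigma .
$$
Finally, let $\widehat V(A)$ be the sample variance of the $\tr AB_l$. This is a quadratic form on symmetric
matrices, and we fix any norm on the space of such forms. The second rule below is the usual minimum distance
principle.

\begin{theorem}\label{cons}
As $n\to\infty$, $(\widehat M,\widehat\Sigma)\to(M,\Sigma)$ almost surely in each of the following situations.
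\begin{enumerate}
 \item $\kappa_0\geq c_0^2$, and all the signs in (\ref{x}) are positive.
 \item $\kappa_0<c_0^2$, $K\geq4$, and the signs minimise $\|\widehat V-V_{\bar B,\widehat\Sigma}\|$.
\end{enumerate}
\end{theorem}

\begin{proof}
By the strong law, $\bar B\to\beta$ and $\widehat V\to V_{\beta,\Sigma}$ almost surely. For any vector $a$, put
$x=a^T\Sigma a$, $b=a^T\beta a$ and $v=V_{\beta,\Sigma}(aa^T)$. Then (\ref{V}) gives
\begin{equation}\label{sq}
 v=4c_0bx+Px^2,\qquad\text{so}\qquad 4c_0^2b^2+Pv=(2c_0b+Px)^2=(a^TGa)^2,
\end{equation}
where
$$
 G=2c_0\beta+P\Sigma=2c_0M+[2D(\kappa_0-c_0^2)+\tau]\Sigma .
$$
Thus, for $a=e_i-e_j$, we have $x_{ij}\to a^T\Sigma a$ if the sign in (\ref{x}) is that of $a^TGa$; either sign
serves when $a^TGa=0$. For $P=0$ the same limit holds because $b>0$. With these signs,
$$
 \widehat\Sigma\to-\tfrac12H(\sigma_{ii}+\sigma_{jj}-2\sigma_{ij})H=H\Sigma H=\Sigma ,
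$$
and so $\widehat M\to M$. If $\kappa_0\geq c_0^2$ then $G\geq0$, which proves part 1.

In part 2, each of the finitely many sign patterns gives an estimator with some limit $\Sigma'$, and its
criterion tends to $\|V_{\beta,\Sigma}-V_{\beta,\Sigma'}\|$. One pattern has $\Sigma'=\Sigma$. Hence eventually
only patterns with $V_{\beta,\Sigma'}=V_{\beta,\Sigma}$ are selected. It remains to show that this equality
forces $\Delta:=\Sigma-\Sigma'$ to vanish.

Put $J=4c_0\beta+P(\Sigma+\Sigma')$. Taking $A=aa^T$ gives $(a^T\Delta a)(a^TJa)=0$ for all $a$. A product of
non-zero polynomials is non-zero, so $\Delta=0$ or $J=0$. Suppose that $J=0$. Then $P\neq0$, since
$\beta\neq0$. So $\Sigma+\Sigma'=-4c_0\beta/P$ and $\Delta\mathbf 1=0$, and (\ref{V}) yields
\begin{equation}\label{diff}
 V_{\beta,\Sigma}(A)-V_{\beta,\Sigma'}(A)
 =\frac{4c_0\tau}{P}\left[\tr(A\Delta A\beta)-\tr(A\Delta)\tr(A\beta)\right].
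\end{equation}
As $\tau\neq0$, the bracket vanishes for all symmetric $A$. The form $\beta$ is positive definite on
$\mathbf 1^\perp$. Choose a basis $a_1,\dots,a_{K-1}$ of this space in which the forms $\beta$ and $\Delta$
have matrices $I$ and $\diag(f_i)$. Taking $A=a_ia_j^T+a_ja_i^T$ gives $f_i+f_j=0$ for all $i\neq j$. Since
$K-1\geq3$, every $f_i$ is zero, and $\Delta=0$.
\end{proof}

\begin{remark}\label{entry}
The entrywise estimators of Theorem \ref{main} can be made consistent for the same laws and the same $K$.
If $R=0$, assume that no $\beta_{ij}$ is zero, since the formula divides by $\bar b_{ij}$. Replace negative
radicands by zero, and choose the signs to minimise $\|\widehat V-V_{\bar B,\widetilde\Sigma}\|$, keeping the
diagonal signs positive when $\kappa_0\geq c_0^2$.

Each pattern again has a limit $\Sigma'$, and $\Sigma$ is among the limits because it solves the population
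equations. For $\kappa_0<c_0^2$ and $K\geq4$ the proof above applies unchanged. For $\kappa_0\geq c_0^2$,
(\ref{sq}) with $a=e_i$ shows that positive diagonal signs give $\Sigma'$ the diagonal of $\Sigma$. Then $J$
has the diagonal of $2G\geq0$. So $J=0$ forces $G=0$ and $P\Delta=2G-J=0$, whence $\Delta=0$.
\end{remark}

\section{Estimation of the mean form and the form difference}\label{s4}

Coordinates are recovered by principal coordinate analysis, as in \citet{l93} and Theorem 3.8 of CD. Let
$\ell_1,\dots,\ell_D$ be the $D$ largest eigenvalues of $\widehat M$, with orthonormal eigenvectors
$w_1,\dots,w_D$, and let $\hat\mu$ have columns $\sqrt{(\ell_d)_+}\,w_d$. Denote by $F_{ij}(\mu)$ the distance
between rows $i$ and $j$ of $\mu$. The form difference of two populations consists of the ratios
$F_{ij}(\mu^X)/F_{ij}(\mu^Y)$, $i\neq j$.

\begin{corollary}
Under Theorem \ref{cons}, $\min_\Gamma\|\hat\mu-\mu^*\Gamma\|\to0$ almost surely, where $\Gamma$ runs over the
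orthogonal matrices. If two populations satisfy its hypotheses and the landmarks of $\mu^Y$ are distinct, then
$$
 F_{ij}(\hat\mu^X)/F_{ij}(\hat\mu^Y)\to F_{ij}(\mu^X)/F_{ij}(\mu^Y)\qquad(i\neq j)
$$
almost surely as both sample sizes tend to infinity.
\end{corollary}

\begin{proof}
Since $M\geq0$ has rank at most $D$, the discarded eigenvalues of $\widehat M$ tend to zero. Hence
$\hat\mu\hat\mu^T\to M$. So $\hat\mu$ is bounded, and each limit point $\nu$ satisfies
$\nu\nu^T=\mu^*\mu^{*T}$, which means that $\nu=\mu^*\Gamma$ for an orthogonal $\Gamma$. The distances $F_{ij}$
are continuous and invariant under translations and orthogonal maps, which gives the second assertion.
\end{proof}

\section{Examples}\label{s5}

The following examples show why the statements above differ from those of CD.

\paragraph{The coefficients under dependence.}
Take Gaussian errors, $D=3$ and $\Theta=I_3$. For $\mu=0$, Theorem 3.3 of CD gives
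$\var(b_{11})=6\sigma_{11}^2+(3-9)\sigma_{11}^2=0$, although $b_{11}/\sigma_{11}$ has the $\chi^2_3$ law. The
error enters in their Theorem 3.2, which here gives $E(y_{1d}^2y_{1s}^2)=0$ for $d\neq s$. For general $\mu$,
their Theorem 3.6 has $P=6$ and $Q_{11}=0$, so their estimator satisfies
$$
 \tilde\sigma_{11}^2=s_{11}/6\to\sigma_{11}^2+\tfrac23m_{11}\sigma_{11}.
$$
It is inconsistent, with either sign, whenever $m_{11}>0$.

\paragraph{Positive roots off the diagonal.}
Take Gaussian errors and all signs positive in Theorem \ref{main}. This is the estimator displayed in
Theorem 3.7 of CD. As $R=-D$, each off-diagonal $\tilde m_{ij}$ equals the square root itself, and is therefore
non-negative. But the rows of $M$ sum to zero, so $M$ has a negative off-diagonal entry unless $M=0$. This
estimator is thus inconsistent for every $\mu^*\neq0$. In contrast, (\ref{x}) with positive signs estimates a
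squared distance by $\sqrt{(\bar d_{ij}^{\,2}-Dv_{ij}/2)_+}$, which is Lele's estimator.

\paragraph{Three landmarks.}
Let $K=3$, $D=2$ and $\kappa_0<c_0^2$. Then $P<-2Dc_0^2$, so $\lambda=-2c_0/P$ satisfies $0<Dc_0\lambda<1$.
Take a small symmetric $\Delta\neq0$ with $\Delta\mathbf 1=0$ and $\tr\Delta=0$, and put
$$
 \Sigma^\pm=\lambda H\pm\Delta/2,\qquad M^\pm=H-Dc_0\Sigma^\pm .
$$
All four matrices are centred and non-negative definite of rank two, so both pairs are admissible. Both have
$\beta=H$, and $J=0$. In an orthonormal basis of $\mathbf 1^\perp$ in which $\Delta=\diag(f,-f)$, each term in
the bracket of (\ref{diff}) equals $f(A_{11}^2-A_{22}^2)$. Hence two different mean forms give the same $E(B)$
and the same $\cov(\vc B)$.

\paragraph{Two landmarks.}
Let $K=2$, $D=1$ and $\mathcal E_l=\rho W_l$, where $W_l$ is the planar projection of a uniform point on the
unit sphere of $\mathbb R^3$. This is a Pearson type II law, and $u$ is uniform on $[-1,1]$. With
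$a=(1,-1)^T/\sqrt2$, the matrix $B$ is distributed as $(a^T\mu+\rho u)^2aa^T$. Both $|2u|$ and $|1+u|$ are
uniform on $[0,2]$. So $(a^T\mu,\rho)=(0,2)$ and $(1,1)$ give the same law of $B$, and no estimator based on
the $B_l$ is consistent at both.

\section{Conclusions}

\begin{enumerate}
 \item The first two moments of $B$ follow from (\ref{zz}) and one diagonalisation. The argument allows any
 mean, a singular $\Sigma$ and any $\Theta$ admitted by Definition \ref{def}.
 \item Dependent and independent axes differ only in the constant $\tau$, so one pair of quadratic equations
 gives the estimators for both.
 \item For $\Theta=I_D$ and suitable signs, the mean form, $\Sigma_K^*$ and the form difference are estimated
 consistently whenever $\kappa_0\geq c_0^2$ or $K\geq4$. Otherwise the first two moments of $B$ need not
 determine the mean form.
\end{enumerate}

\end{document}
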